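\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\items}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Logarithmically Many Copies Restore Competitive Equilibrium\\
for Non-quasilinear Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niazadeh and Wilkens study combinatorial auctions without quasilinearity through fractional Walrasian equilibria, which clear the market only in expectation. We determine how far these are from true equilibria. Our bidders have monotone utilities that are continuous in money, have bounded willingness to pay, and take at most one copy of each item. Suppose that adjacent vertices of a demand polytope differ in at most $\Delta$ items. Nguyen and Vohra bound the clearing error by $O(\Delta)$ copies per item, whatever the size of the market.

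For unit supply, we show that every fractional equilibrium is implemented by a lottery that always gives each bidder a demanded bundle and never sells more than $(1+o(1))\ln\Delta/\ln\ln\Delta$ copies of an item, as $\Delta\to\infty$. The constant $1$ is optimal. We also show that an exact Walrasian equilibrium exists after adding at most $(e+o(1))\ln\Delta$ copies of each item, and that $(1-o(1))\ln\Delta$ copies of some item can be necessary. For large $\Delta$, we solve both problems up to constant factors at every supply level.
\end{abstract}

\section{Introduction}
A market cannot deliver an average. A registrar may find prices at which every seminar is full in expectation, but once the students have chosen among their favorite schedules, some rooms overflow and others have empty chairs. She can usually find a few more chairs. What she needs to know is how many, and whether that number grows with the size of the university.

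This question is left open by the work of Niazadeh and Wilkens~\cite{NW}. Their main theorems say that a combinatorial auction with non-quasilinear bidders has a \emph{fractional} Walrasian equilibrium, and that it has a true one exactly when an induced configuration LP has an integral optimum at some fractional equilibrium prices. When this test fails, the theorems do not say how badly it fails.

The answer depends on how many items a bidder must exchange at once. Following Nguyen and Vohra~\cite{NV}, consider the convex hull of the bundles that a bidder demands at given prices. The \emph{exchange size} $\Delta$ is the largest number of items in which the ends of an edge differ. Gross substitutes bidders have $\Delta\le2$. A student who is indifferent among all ways of taking half of a long list of lecture--laboratory pairs exchanges four items at a time, although her bundles are large. For arbitrary utilities, $\Delta$ is at most the number of items.

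Nguyen and Vohra prove that an error of $O(\Delta)$ copies per item suffices. In the unit-supply auctions of~\cite{NW}, the truth is exponentially smaller. Throughout, utilities satisfy the monotonicity and continuity conditions of~\cite{NW}, each bidder takes at most one copy of an item, and willingness to pay is bounded. Without the last condition even fractional equilibria can fail to exist.

\paragraph{Fractional Equilibria and Lotteries}
Our first result adds a guarantee for every outcome to market clearing in expectation. It keeps the prices, and it keeps each bidder's probability of getting each item.

\begin{thm}[Informal]
With unit supply and $\Delta\to\infty$, every fractional Walrasian equilibrium is implemented by a lottery over demanded bundles that never sells more than $(1+o(1))\ln\Delta/\ln\ln\Delta$ copies of an item. The constant $1$ cannot be improved.
\end{thm}

\paragraph{Extra Copies and True Equilibria}
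An outcome of this lottery may leave an expensive item unsold, so it need not be an equilibrium for any larger supply. Exact clearing turns out to cost more.

\begin{thm}[Informal]
With unit supply and $\Delta\to\infty$, a Walrasian equilibrium exists after adding at most $(e+o(1))\ln\Delta$ copies of each item. Some auctions require $(1-o(1))\ln\Delta$ extra copies of an item.
\end{thm}

Neither bound depends on the numbers of bidders and items. Section~\ref{sec:main} gives matching upper and lower bounds, up to constant factors, for every supply level. The results are existential and asymptotic. We claim no running time, and for small $\Delta$ the explicit bound of~\cite{NV} is better than ours.

\paragraph{Related Work}
One line of work gives conditions for exact equilibria with income effects. It includes Danilov, Koshevoy and Murota~\cite{DKM}, the duality theorem of Baldwin et al.~\cite{BJKT}, and Jagadeesan and Teytelboym~\cite{JT}. Another line relaxes market clearing. The bounds of Starr~\cite{Starr} and Budish~\cite{Budish} grow with the number of goods. For bidders who want at most $k$ items, Nguyen, Peivandi and Vohra~\cite{NPV} and Tang and Subramanian~\cite{TS} give lotteries that oversell by at most $k-1$. The closest work is~\cite{NV}, whose parameter agrees with ours up to a factor of two. We take from it the plan of rounding inside the demand polytopes, and from~\cite{NPV} the use of cost-preserving rounding to obtain lotteries.

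Our proofs belong to the literature on rounding. With $m$ items, independent rounding gives bounds of our shape with $m$ in place of $\Delta$~\cite{RT}. If every bundle has at most $k$ items, the partial resampling method of Harris and Srinivasan~\cite{HS} gives congestion $O(\log k/\log\log k)$. A small exchange size bounds neither $m$ nor $k$. Guo, Fang and Lu recently proved the Koml\'os and Beck--Fiala conjectures. Their theorem gives error $O(\sqrt\Delta)$ when the polytopes are segments.

We rely heavily on the ideas of their algorithm~\cite{GFL} (see also~\cite{Bansal}), which in turn builds on barriers of Bansal and Jiang and of Guillen and Kobzar. In particular, we borrow a spectral potential that limits the number of tight barriers, its terms for large rows and for nondegeneracy, and the cancellation of its large eigenvalues. Our argument differs in three ways. The potential acts on operators on the direction spaces of faces, which handles general demand polytopes. It has degree $1+\delta$ in place of $2$, which gives the sharp constant. Finally, dominant entries are damped and stay under control, since discarding them could cost order $\log\Delta$ copies.

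\section{Settings and Notations}
There are $n$ bidders and a set $\items$ of $m$ items. Item $j$ has an integer supply $s_j\ge1$; the setting of~\cite{NW} is $s_j=1$. Bidder $i$ has utility $u_i(S,t)$ for receiving $S\subseteq\items$ and paying $t\ge0$. It is nondecreasing in $S$, and continuous and strictly decreasing in $t$. We also assume \emph{bounded willingness to pay}: for some $\bar p>0$,
\begin{equation}\label{eq:bounded}
u_i(\items,\bar p)<u_i(\emptyset,0)\qquad\text{for all }i.
\end{equation}
The word \emph{auction} always includes these assumptions. Condition~\eqref{eq:bounded} is not stated in~\cite{NW}, but something like it is needed: two bidders with $u_i(S,t)=2|S|+e^{-t}$ overdemand a single item at every price.

We identify bundles with vectors in $\{0,1\}^m$. For $p\in\R_+^m$, let $D_i(p)$ be the set of bundles maximizing $u_i(S,p(S))$, where $p(S)=\sum_{j\in S}p_j$. For $x=(x_1,\dots,x_n)$ with $x_i\in\R^m$, the \emph{load} of item $j$ is $T_j(x)=\sum_i x_{ij}$.

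\begin{defn}
A \emph{fractional Walrasian equilibrium} is a pair $(y,p)$ with $p\in\R_+^m$ such that:
\begin{itemize}
\item \textbf{[Satisfaction]} $y_i\in\conv D_i(p)$ for every bidder $i$.
\item \textbf{[Market clearance]} $T_j(y)\le s_j$ for every item $j$, with equality if $p_j>0$.
\end{itemize}
It is a \emph{Walrasian equilibrium (WE)} if $y_i\in D_i(p)$ for all $i$.
\end{defn}
The definition in~\cite{NW} records a distribution over $D_i(p)$, and $y_i$ is its mean.

\begin{defn}
An \emph{equilibrium lottery} is a price vector $p$ together with a random $z\in\prod_iD_i(p)$ such that $(\E z,p)$ is a fractional WE. It \emph{implements} that fractional WE.
\end{defn}

\begin{defn}
The \emph{exchange size} $\Delta_j$ of item $j$ is the least positive integer such that, for all $i$ and $p$, every edge of $\conv D_i(p)$ that changes coordinate $j$ changes at most $\Delta_j$ coordinates. The exchange size of the auction is $\max_j\Delta_j$.
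\end{defn}
Exchange sizes do not depend on supplies. For positive integers $s$ and $\Delta$, put
\[
\sigma=\min\{s,\Delta\},\qquad \Lambda=\ln\frac{2\Delta}{\sigma},\qquad
\rho(s,\Delta)=\frac{\Lambda}{\ln(1+\sqrt{\Lambda/\sigma})},\qquad
\rho^*(s,\Delta)=\sqrt{\sigma\Lambda}+\Lambda .
\]
Since $v/(1+v)\le\ln(1+v)\le v$ for $v\ge0$, we have
\begin{equation}\label{eq:rho}
\sqrt{\sigma\Lambda}\le\rho(s,\Delta)\le\rho^*(s,\Delta).
\end{equation}
For fixed $s$, the orders of $\rho$ and $\rho^*$ are $\ln\Delta/\ln\ln\Delta$ and $\ln\Delta$. For $\ln\Delta\le s\le\Delta$, both have order $\sqrt{s\ln(2\Delta/s)}$. Neither changes once $s\ge\Delta$.

\section{Reduction from Equilibrium to Rounding}
We start from the existence theorem of~\cite{NW}, with a short proof under~\eqref{eq:bounded}.

\begin{lem}\label{lem:exist}
Every auction has a fractional WE.
\end{lem}
\begin{proof}
Map $(y,p)\in[0,1]^{nm}\times[0,\bar p]^m$ to the set of pairs $(y',p')$ in which $y_i'\in\conv D_i(p)$ and $p'$ maximizes $\sum_jp'_j(T_j(y)-s_j)$ over $[0,\bar p]^m$. The values are nonempty and convex, and the graph is closed by continuity. Kakutani's theorem gives a fixed point $(y,p)$. If $T_j(y)>s_j$, then $p_j=\bar p$, so nobody demands $j$, a contradiction. If $T_j(y)<s_j$, then $p_j=0$.
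\end{proof}

The \emph{induced configuration LP} at $p$~\cite{NW} uses the values $v_i^p(S)=u_i(S,p(S))+p(S)$. It chooses a distribution over bundles for each bidder to maximize the expected total value, subject to expected loads being at most the supplies. For a quasilinear bidder, $u_i(S,t)=v_i(S)-t$, we have $v_i^p=v_i$.

\begin{lem}\label{lem:reduce}
\textup{(a)} An equilibrium lottery at $p$, and in particular a WE, gives an optimal solution of the induced LP at $p$.

\textup{(b)} If $z\in\prod_iD_i(p)$ and $T_j(z)\ge s_j$ whenever $p_j>0$, then $(z,p)$ is a WE for the supplies $s'_j=\max\{s_j,T_j(z)\}$.
\end{lem}
\begin{proof}
Total value is total utility plus total payment. The lottery maximizes every bidder's utility, and its expected payment $\sum_jp_js_j$ is the largest that a feasible solution can have. This gives (a). Part (b) is immediate from the definition.
\end{proof}

It therefore suffices to write a point of $\prod_i\conv D_i(p)$ as an average of vertices with nearly the same loads. The next theorem does so. Let $\varphi(\gamma)=e^\gamma-1-\gamma\ge0$.

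\begin{thm}[Rounding]\label{thm:round}
For every $\varepsilon\in(0,1]$ there is $C_\varepsilon\ge1$ with the following property. Let $\PP_1,\dots,\PP_n\subseteq\R^m$ be polytopes with $0/1$ vertices, in which every edge that changes coordinate $j$ changes at most $\Delta_j$ coordinates, where $\Delta_j\ge1$. For each $j$ choose reals $N_j\in[1,\Delta_j]$ and $\gamma_j^-<0<\gamma_j^+$, and put $\Lambda_j=\ln(2\Delta_j/N_j)$. Then every $y\in\prod_i\PP_i$ is a convex combination of vertices $z$ that satisfy, for all $j$ and both signs,
\begin{equation}\label{eq:round}
\pm\bigl(T_j(z)-T_j(y)\bigr)\le
\frac{\min\{T_j(y),C_\varepsilon\Delta_j\}\,\varphi(\gamma_j^\pm)+(1+\varepsilon)\Lambda_j+C_\varepsilon}{|\gamma_j^\pm|}
+C_\varepsilon\sqrt{N_j\Lambda_j}.
\end{equation}
\end{thm}
For $N_j=1$, the main term is the Chernoff bound for failure probability about $\Delta_j^{-1-\varepsilon}$. The theorem achieves it for all items together, however many there are. We prove it in Section~\ref{sec:round}.

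\section{A Generalization of the Spectral Potential}\label{sec:pot}
Let $L=L_1\oplus\dots\oplus L_n$ be an orthogonal sum of Euclidean spaces, with $\dim L=d$. Let $\HH$ be the space of symmetric operators on $L$ that map each $L_i$ into itself, with $\ip XY=\tr XY$. Fix $\delta\in(0,1/10]$ and $\alpha=1+\delta$. Fix also $\eta>0$, an operator $R\in\HH$ with $I\preceq R\preceq2I$, and finitely many nonzero operators $M_j\succeq0$ in $\HH$. Write $\tau_j=\tr M_j$.

\begin{defn}
A vector $w$ of positive weights is \emph{safe} if, for all $X\succeq0$ in $\HH$,
\[
G_w(X):=\ip R{X^\alpha}-\eta(\tr X)^\alpha-\sum_jw_j\ip{M_j}X^\alpha\ \ge\ 0 .
\]
\end{defn}
Taking $X=I$ shows that safe weights satisfy
\begin{equation}\label{eq:count}
\sum_jw_j\tau_j^\alpha\le2d .
\end{equation}

We use two standard facts~\cite[Chapter V]{Bhatia}. On positive definite operators, $X\mapsto X^\alpha$ is operator convex and $Y\mapsto Y^{1/\alpha}$ is operator concave. Also, if $f$ is smooth on $(0,\infty)$ and $X\succ0$ has eigenvalues $x_a$, then in an orthonormal eigenbasis of $X$,
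\begin{equation}\label{eq:DK}
\frac{d^2}{dt^2}\Big|_{t=0}\tr f(X+tZ)=\sum_{a,b}\frac{f'(x_a)-f'(x_b)}{x_a-x_b}\,Z_{ab}^2 ,
\end{equation}
where the quotient means $f''(x_a)$ if $x_a=x_b$.

\begin{lem}\label{lem:safe}
Suppose that $w$ is safe, $d\ge k\ge1$, and $M_j\preceq(\tau_j/k)I$ for all $j$. There are numbers $\nu_j>0$ and a subspace $\Xi$ of codimension at most $5d/(k\delta^2)$ with the following property. Let $w(t)$ be a smooth curve with $w(0)=w$, and put $\xi_j=w_j'(0)/w_j$ and $\zeta_j=w_j''(0)/w_j$. If
\begin{equation}\label{eq:curv}
\xi\in\Xi\qquad\text{and}\qquad\sum_j\nu_j(\zeta_j+4\delta\xi_j^2)<0,
\end{equation}
then $w(t)$ is safe for all sufficiently small $|t|$.
\end{lem}
\begin{proof}
If $G_w(X)>0$ for all nonzero $X\succeq0$, then all nearby weights are safe, by homogeneity and compactness. So assume that $G_w(V)=0$ for some nonzero $V\succeq0$.

\emph{Step 1: the zero is unique up to scaling and nondegenerate.}
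Let $J$ project onto the kernel of $V$, so that $(V+tJ)^\alpha=V^\alpha+t^\alpha J$ for $t>0$. If $J\ne0$, the first term of $G_w$ grows by $O(t^\alpha)$, while the subtracted terms grow at least linearly in $t$. This contradicts safety. Hence every nonzero zero of $G_w$ is positive definite.

Use the coordinates $Y=X^\alpha$ on the positive definite cone. For nonzero $M\succeq0$, the function $\ip M{Y^{1/\alpha}}^\alpha$ is positive, is homogeneous of degree one, and has convex superlevel sets. It is therefore concave, and $G_w$ is convex in $Y$. By~\eqref{eq:DK}, $g(Y)=\tr Y^{1/\alpha}$ has a negative definite Hessian. So the Hessian of $g^\alpha$ is negative definite on the hyperplane where the derivative of $g$ vanishes. The kernel of the Hessian of $G_w$ thus has dimension at most one. By homogeneity it is the line through $Y$.

By convexity $G_w$ vanishes on the segment between any two zeros, so all zeros are proportional. Since $V$ is a critical point, its Hessian in the original coordinates is also positive semidefinite, with kernel $\R V$.

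\emph{Step 2: a trace bound.}
Put $b_j=\ip{M_j}V>0$ and $\nu_j=w_jb_j^\alpha$. The Hessian of $G_w$ at $V$ is $\alpha\delta(P-Q_0-Q)$. Here $\alpha\delta P$ is the Hessian of $\ip R{X^\alpha}$, the rank-one form $Q_0\succeq0$ comes from the trace term, and
\[
Q(Z)=\sum_jw_jb_j^{\delta-1}\ip{M_j}Z^2 .
\]
Work in an eigenbasis of $V$, with eigenvalues $v_a$. The function $\ip{R-I}{X^\alpha}$ is convex. So~\eqref{eq:DK} and the mean value theorem give
\[
P(Z)\ge\sum_{a,b}\frac{Z_{ab}^2}{v_a^{1-\delta}+v_b^{1-\delta}} .
\]
In particular $P$ defines an inner product on $\HH$. Moreover,
\[
\max_{Z\ne0}\frac{\ip{M_j}Z^2}{P(Z)}
\le2\ip{M_j^2}{V^{1-\delta}}
\le\frac{2\tau_j}k\ip{M_j}{V^{1-\delta}}
\le\frac{2b_j}k\ip{M_j}{V^{-\delta}} .
\]
The first inequality is Cauchy--Schwarz, and the second uses $M_j^2\preceq(\tau_j/k)M_j$. The third is Chebyshev's sum inequality for the oppositely ordered sequences $v_a$ and $v_a^{-\delta}$, with weights $(M_j)_{aa}$.

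The derivative of $G_w$ at $V$ vanishes in the direction $V^{-\delta}$, which commutes with $V$. Hence
\[
\sum_jw_jb_j^\delta\ip{M_j}{V^{-\delta}}\le\tr R\le2d .
\]
Together these bounds show that the trace of $Q$ relative to $P$ is at most $4d/k$.

Diagonalize $\bar Q=Q_0+Q$ relative to $P$. Its eigenvalues lie in $[0,1]$, and $1$ is a simple eigenvalue with eigenvector $V$. Since $Q_0\preceq P$ has rank one, the eigenvalues sum to at most $1+4d/k\le5d/k$. Let $U$ be spanned by the eigenvectors with eigenvalue above $\delta^2$. Then $V\in U$ and $\dim U\le5d/(k\delta^2)$.

\emph{Step 3: moving the weights.}
Let $\Xi$ consist of the vectors $\xi$ for which the functional
\[
f_\xi(Z)=\sum_jw_j\xi_jb_j^\delta\ip{M_j}Z
\]
vanishes on $U$. Assume~\eqref{eq:curv}, and consider $(Z,t)\mapsto G_{w(t)}(V+Z)$ for $Z$ that are $P$-orthogonal to $V$. At $(0,0)$ its value is zero. Its gradient is zero too, because $f_\xi(V)=0$. Its Hessian is
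\[
H(Z,t)=\alpha\delta(P-\bar Q)(Z)-2\alpha tf_\xi(Z)-t^2\sum_j\nu_j\zeta_j .
\]
Write $Z=Z_1+Z_2$, where $Z_1\in U$ and $Z_2$ is $P$-orthogonal to $U$. By Cauchy--Schwarz,
\[
f_\xi(Z)^2=f_\xi(Z_2)^2\le Q(Z_2)\sum_j\nu_j\xi_j^2\le\delta^2P(Z_2)\sum_j\nu_j\xi_j^2 .
\]
Thus $2|tf_\xi(Z)|\le\frac\delta2P(Z_2)+2\delta t^2\sum_j\nu_j\xi_j^2$, and
\[
H(Z,t)\ge\alpha\delta(P-\bar Q)(Z_1)+\alpha\delta\bigl(\tfrac12-\delta^2\bigr)P(Z_2)
-t^2\sum_j\nu_j(\zeta_j+4\delta\xi_j^2).
\]
This is positive definite, as $Z_1$ is $P$-orthogonal to $V$. By homogeneity, $G_{w(t)}\ge0$ for small $|t|$ on a fixed open cone around $V$. On positive semidefinite operators of norm one outside this cone, $G_w$ has a positive lower bound. So $G_{w(t)}\ge0$ there as well for small $|t|$.
\end{proof}

The next lemma is a block version of a known trace argument; see~\cite[Lemma 4.4]{GFL}.

\begin{lem}\label{lem:block}
Let $B$ be a positive semidefinite quadratic form on $L$, and let $B_0(h)=\sum_iB(h_i)$, where $h_i$ is the component of $h$ in $L_i$. Every subspace of dimension at least $(1-\delta)d>0$ contains some $h\ne0$ with $(1-\delta)B(h)\le B_0(h)$.
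\end{lem}
\begin{proof}
Suppose first that $B_0$ is positive definite. Computing in $B_0$-orthonormal bases of the $L_i$ shows that $B$ has trace $d$ relative to $B_0$. Its trace on the subspace is at most $d$, so some member of a $B_0$-orthonormal basis of the subspace works. In general, apply this to $B(h)+t\|h\|^2$, normalize so that $\|h\|=1$, and take a limit point as $t\downarrow0$.
\end{proof}

\section{Main Results and Their Applications}\label{sec:main}
Below, $c$, $C$ and $\Delta_0$ are positive absolute constants. A term $o(1)$ tends to zero as $\Delta\to\infty$ with $s$ fixed, uniformly over all auctions. An \emph{$(s,\Delta)$-auction} has $s$ copies of each item and exchange size at most $\Delta$.

\begin{thm}[Lotteries]\label{thm:lottery}\leavevmode
\begin{enumerate}
\item[(a)] In every auction, every fractional WE $(y,p)$ is implemented by a lottery all of whose outcomes satisfy $|T_j(z)-T_j(y)|\le C\rho(s_j,\Delta_j)$ for all $j$.
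\item[(b)] In an $(s,\Delta)$-auction with $s$ fixed, every fractional WE is implemented by a lottery whose loads never exceed $s+(1+o(1))\ln\Delta/\ln\ln\Delta$.
\item[(c)] For all $s\ge1$ and $\Delta\ge\Delta_0$, there is a quasilinear $(s,\Delta)$-auction in which every equilibrium lottery has an outcome with a load of at least $s+c\rho(s,\Delta)$. For fixed $s$, this also holds with $s+(1-o(1))\ln\Delta/\ln\ln\Delta$.
\end{enumerate}
\end{thm}

\begin{thm}[Exact equilibria]\label{thm:exact}\leavevmode
\begin{enumerate}
\item[(a)] Every auction has a WE for some integer supplies with $s_j\le s'_j\le s_j+C\rho^*(s_j,\Delta_j)$ for all $j$.
\item[(b)] An $(s,\Delta)$-auction with $s$ fixed has a WE for some integer supplies with $s\le s_j'\le s+(e+o(1))\ln\Delta$ for all $j$.
\item[(c)] For all $s\ge1$ and $\Delta\ge\Delta_0$, there is a quasilinear $(s,\Delta)$-auction in which any supplies $s'_j\ge s$ that admit a WE satisfy $\max_js_j'\ge s+c\rho^*(s,\Delta)$. For fixed $s$, this also holds with $s+(1-o(1))\ln\Delta$.
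\end{enumerate}
\end{thm}

The first application measures how far the integrality test of~\cite{NW} can be from succeeding.

\begin{cor}
Every unit-supply auction has prices $p$ at which the induced configuration LP has an integral optimum after the capacity of each item $j$ is raised by a suitable integer between $0$ and $O(\ln2\Delta_j)$. This optimum and $p$ form a WE for the new capacities.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:exact}(a) with Lemma~\ref{lem:reduce}(a).
\end{proof}

The second concerns the bidders of~\cite{NPV,TS}, for whom those papers oversell by $k-1$. Say that bidder $i$ \emph{wants at most $k$ items} if $u_i(S,t)=\max_{A\subseteq S,\,|A|\le k}u_i(A,t)$ for all $S$ and $t$.

\begin{cor}
With unit supply and bidders who want at most $k$ items, every fractional WE is implemented by a lottery with loads at most $(1+o(1))\ln k/\ln\ln k$, as $k\to\infty$. A WE exists after adding at most $(e+o(1))\ln k$ copies of each item.
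\end{cor}
\begin{proof}
We show that the exchange size is at most $2k$. A demanded bundle $S$ contains a demanded bundle $A$ with $|A|\le k$ and $p(S\setminus A)=0$. Adding free items to a demanded bundle keeps it demanded. Let $S'$ be adjacent to $S$. If some $j\in S\setminus S'$ lies outside $A$, then $S\setminus\{j\}$ and $S'\cup\{j\}$ are demanded and have the same midpoint as $S$ and $S'$. They lie on the edge, so $S'=S\setminus\{j\}$. In either case $|S\setminus S'|\le k$, and likewise $|S'\setminus S|\le k$.
\end{proof}

\section{Proof of the Main Results}
\subsection{Proof of Theorem~\ref{thm:round}}\label{sec:round}
Fix a linear functional $\lambda$. We will find a vertex $z$ that satisfies~\eqref{eq:round} and $\lambda(z)\ge\lambda(y)$. Since $\lambda$ is arbitrary, no hyperplane then strictly separates $y$ from the vertices satisfying~\eqref{eq:round}, and the theorem follows. Set
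\[
\delta=\varepsilon/10,\quad\alpha=1+\delta,\quad K=1+6\delta,\quad k=\lceil9/\delta^3\rceil,\quad\eta=1/(nm).
\]
Then $K\alpha^2\le1+\varepsilon$ and $K(1-\delta)>1+4\delta$. Choose $n_0\ge k$, depending only on $\varepsilon$, such that $k/a\le\delta/\alpha$ and $a^{k/a}\le2$ for all $a\ge n_0$. We move a point $x$ from $y$ through smaller and smaller faces.

\paragraph{Faces.}
Let $F_i$ be the minimal face of $\PP_i$ containing $x_i$. Let $L_i$ be its direction space and $\Pi_i$ the orthogonal projection onto $L_i$. Put $F=\prod_iF_i$, $L=\bigoplus_iL_i$ and $d=\dim L$. Define
\[
\pi_{ij}=\|\Pi_ie_j\|^2,\qquad A_j=\{i:\pi_{ij}>0\},\qquad n_j=|A_j|,\qquad
E_j=\bigoplus_i(\Pi_ie_j)(\Pi_ie_j)^{\mathsf T}.
\]
Then $\sum_jE_j=I$ on $L$. The numbers $\pi_{ij}$ do not increase as the faces shrink. If $i\notin A_j$, then $x_{ij}$ never changes again. If $i\in A_j$, some edge vector $g$ of $F_i$ has $g_j=\pm1$, because the edge vectors span $L_i$. Hence
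\begin{equation}\label{eq:lev}
1\ge\pi_{ij}\ge g_j^2/\|g\|^2\ge1/\Delta_j\qquad(i\in A_j).
\end{equation}

\paragraph{Bookkeeping.}
Each item is \emph{waiting}, \emph{active} or \emph{retired}. Initially all are waiting. At the start, and after every move, we perform the following update.
\begin{enumerate}
\item Retire, permanently, every item with $n_j<n_0$.
\item Activate every waiting item with $\tr E_j\le k$, and give it factors $\theta_{ij}=1$ for all $i$.
\item For each active $j$, let $r\ge0$ be the least integer with $n_j>2^{-r}N_j$. If $j$ was just activated, or if $r$ has grown, then $j$ \emph{starts stage $r$}.
\item For each active $j$, let $t_j$ be the $k$-th largest of the numbers $\theta_{ij}\pi_{ij}$. Wherever $\theta_{ij}\pi_{ij}>t_j$, decrease $\theta_{ij}$ until equality holds.
\end{enumerate}
For active $j$, put $M_j=\bigoplus_i\theta_{ij}(\Pi_ie_j)(\Pi_ie_j)^{\mathsf T}$ and $\tau_j=\tr M_j$.

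\begin{lem}\label{lem:damp}
After an update, every active item has $M_j\preceq(\tau_j/k)I$ and $\tau_j\ge\min\{1,n_j/(2\Delta_j)\}^\alpha$.
\end{lem}
\begin{proof}
The nonzero eigenvalues of $M_j$ are the numbers $\theta_{ij}\pi_{ij}$ with $i\in A_j$. The largest is $t_j$, and it occurs at least $k$ times. This gives the first claim.

Put $t_j=1$ at activation. The inequality $\prod_i\theta_{ij}\ge t_j^k$ holds then, and it persists. Indeed, when step 4 lowers $t_j$ from $t$ to $t'$, it changes fewer than $k$ factors and multiplies each by at least $t'/t$. Now the arithmetic--geometric mean inequality, \eqref{eq:lev} and $t_j\ge\tau_j/n_j$ give
\[
\tau_j/n_j\ge t_j^{k/n_j}/\Delta_j\ge(\tau_j/n_j)^{k/n_j}/\Delta_j .
\]
By the choice of $n_0$, we get $\tau_j^{1-k/n_j}\ge n_j/(2\Delta_j)$ and $1-k/n_j\ge1/\alpha$. So either $\tau_j>1$ or $\tau_j^{1/\alpha}\ge n_j/(2\Delta_j)$.
\end{proof}

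\paragraph{Barriers and weights.}
Put $\ell_{jr}=\alpha^2\Lambda_j+2r+\ln(6k^2)$. Let $\gamma_{j0}^\pm=\gamma_j^\pm$, and for $r\ge1$ let
\[
\mu_{jr}=2^{1-r}N_j,\qquad\gamma_{jr}^\pm=\pm\min\bigl\{1,\sqrt{\ell_{jr}/\mu_{jr}}\bigr\}.
\]
Suppose that $j$ is in stage $r$, which it started at the point $x^\circ$. With $\beta_j^\pm=\exp(\gamma_{jr}^\pm)-1>-1$, define
\[
\psi_j^\pm(x)=\frac1K\sum_i\ln\frac{1+\beta_j^\pm x_{ij}}{1+\beta_j^\pm x^\circ_{ij}},
\qquad
w_j(x)=\frac{1+e^{\psi_j^+(x)}+e^{\psi_j^-(x)}}{3^{r+1}k}.
\]
The barriers $\psi_j^\pm$ are smooth and concave. We maintain three invariants:
\begin{enumerate}
\item[(I1)] $\lambda(x)=\lambda(y)$, and $T_j(x)=T_j(y)$ for every waiting item.
\item[(I2)] $\psi_j^\pm(x)\le\ell_{jr}$ for every active item $j$, where $r$ is its stage.
\item[(I3)] The weights $w_j(x)$ of the active items are safe for $R=2I-\sum_{j\text{ waiting}}E_j$.
\end{enumerate}
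They hold before the first update, since $R=I$ and $(\tr X)^\alpha\le nm\tr X^\alpha$.

\paragraph{Updates preserve the invariants.}
Only (I3) needs proof. View the blocks of $X$ as $m\times m$ matrices $X_i$ with range in $L_i$. The expressions
\[
\ip{M_j}X=\sum_i\theta_{ij}(X_i)_{jj},\qquad\ip{E_j}{X^\alpha}=\sum_i(X_i^\alpha)_{jj}
\]
do not involve the faces. So shrinking the faces only restricts the domain of $G_w$. Retiring an item or decreasing a factor cannot decrease $G_w$. Stage $r$ starts with weight $3^{-r}/k$, which is at most the weight in any earlier stage. Finally, activating $j$ adds $\ip{E_j}{X^\alpha}$ to $G_w(X)$ and subtracts at most $\ip{E_j}X^\alpha/k$. H\"older's inequality in an eigenbasis of $X$ gives
\[
\ip{E_j}X^\alpha\le(\tr E_j)^\delta\ip{E_j}{X^\alpha}\le k\ip{E_j}{X^\alpha},
\]
so the net change is nonnegative.

\paragraph{Moving to a smaller face.}
Suppose that $d\ge k$ after an update. Keep $L$, the operators and the functions $\psi_j^\pm,w_j$ fixed. The points of $F$ that satisfy (I1)--(I3) form a nonempty compact set. Move to a point $x$ of this set that maximizes $\|x\|^2$. We claim that $x$ lies on a proper face of $F$.

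Suppose instead that $x$ is in the relative interior. Call a barrier \emph{tight} if equality holds in (I2). By Lemma~\ref{lem:damp}, an item in stage $r$ has $\tau_j\ge(2^{-r}e^{-\Lambda_j})^\alpha$. If one of its barriers is tight, then
\[
w_j\tau_j^\alpha\ge\frac{e^{\ell_{jr}}}{3^{r+1}k}\bigl(2^{-r}e^{-\Lambda_j}\bigr)^{\alpha^2}
=2k\Bigl(\frac{e^2}{3\cdot2^{\alpha^2}}\Bigr)^r\ge2k .
\]
By~\eqref{eq:count}, at most $2d/k$ barriers are tight. At most $d/k$ items are waiting, since $\sum_j\tr E_j=d$.

Take $\nu$ and $\Xi$ from Lemma~\ref{lem:safe}. For $h\in L$, let primes denote derivatives along $x+th$ at $t=0$. Impose the following linear conditions on $h$:
\[
\lambda(h)=0,\quad T_j(h)=0\text{ for waiting }j,\quad
(\psi_j^\pm)'=0\text{ for tight barriers},\quad (w_j'/w_j)_j\in\Xi .
\]
They define a subspace $W$ of codimension at most $1+3d/k+5d/(k\delta^2)\le\delta d$.

For an active item $j$ in stage $r$, put
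\[
g_{ij}^\pm=\frac{\beta_j^\pm}{1+\beta_j^\pm x_{ij}}\ne0,\qquad
\omega_j^\pm=\frac{\nu_je^{\psi_j^\pm}}{3^{r+1}k\,w_j}>0 .
\]
Then $(\psi_j^\pm)'=K^{-1}\sum_ig_{ij}^\pm h_{ij}$ and $(\psi_j^\pm)''=-K^{-1}\sum_i(g_{ij}^\pm h_{ij})^2$. Apply Lemma~\ref{lem:block} to $W$ and
\[
B(h)=\sum_{j,\pm}\omega_j^\pm\Bigl(\sum_ig_{ij}^\pm h_{ij}\Bigr)^2,\qquad
B_0(h)=\sum_{j,\pm}\omega_j^\pm\sum_i(g_{ij}^\pm h_{ij})^2 .
\]
We get a nonzero $h\in W$ with $(1-\delta)B(h)\le B_0(h)$. If $B_0(h)=0$, then $h_{ij}=0$ for all active $j$, so the weights are constant along $x+th$. Otherwise, bounding $(w_j')^2$ by Cauchy--Schwarz gives
\begin{align*}
\sum_j\nu_j\Bigl(\frac{w_j''}{w_j}+4\delta\frac{(w_j')^2}{w_j^2}\Bigr)
&\le\sum_{j,\pm}\omega_j^\pm\Bigl((\psi_j^\pm)''+(1+4\delta)\bigl((\psi_j^\pm)'\bigr)^2\Bigr)\\
&=\frac{1+4\delta}{K^2}B(h)-\frac1KB_0(h)<0 ,
\end{align*}
and Lemma~\ref{lem:safe} applies. In both cases (I3) holds at $x+th$ for small $|t|$. So does (I1). So does (I2), by concavity for tight barriers and by continuity for the others. But one of $x\pm th$ has larger norm than $x$, a contradiction.

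Every move therefore lowers $d$. We alternate updates and moves until $d<k$, and then take a vertex $z$ of $F$ that maximizes $\lambda$. By (I1), $\lambda(z)\ge\lambda(y)$.

\paragraph{The error.}
Fix $j$. Its load is constant while it waits. After retirement its load changes by less than $n_0$. If it never retires, the final step changes its load by less than $k\le n_0$, since fewer than $k$ of the faces $F_i$ have positive dimension.

Consider a stage $r$ that runs from $x^\circ$ to $x$, and let $A$ be the set $A_j$ at its start. For $\gamma=\gamma_{jr}^\pm$, $\beta=e^\gamma-1$ and $a\in[0,1]$, concavity gives $\gamma a\le\ln(1+\beta a)\le\beta a$. By (I2), $\gamma\sum_{i\in A}x_{ij}\le K\ell_{jr}+\beta\sum_{i\in A}x^\circ_{ij}$. Equivalently,
\begin{equation}\label{eq:stage}
\gamma\bigl(T_j(x)-T_j(x^\circ)\bigr)\le K\ell_{jr}+\varphi(\gamma)\sum_{i\in A}x_{ij}^\circ .
\end{equation}

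Stage $0$, if it occurs, starts at activation. At that time $T_j(x^\circ)=T_j(y)$, and $|A|\le k\Delta_j$ by~\eqref{eq:lev}. Also $K\ell_{j0}\le(1+\varepsilon)\Lambda_j+K\ln(6k^2)$. So this stage contributes at most the first term of~\eqref{eq:round}.

In a stage $r\ge1$ we have $|A|\le\mu_{jr}$. If $\ell_{jr}\le\mu_{jr}$, then~\eqref{eq:stage} and $\varphi(\gamma)\le\gamma^2$ for $|\gamma|\le1$ bound the change of load by $3\sqrt{\mu_{jr}\ell_{jr}}$. Otherwise the change is at most $|A|\le\sqrt{\mu_{jr}\ell_{jr}}$. Since $\Lambda_j\ge\ln2$, we have $\ell_{jr}=O_\varepsilon(r\Lambda_j)$, and so
\[
n_0+3\sum_{r\ge1}\sqrt{2^{1-r}N_j\ell_{jr}}=O_\varepsilon\bigl(\sqrt{N_j\Lambda_j}\bigr).
\]
This is the second term of~\eqref{eq:round}.\qed

\subsection{Proof of Theorem~\ref{thm:lottery}}
\subsubsection{[Part 1, upper bounds]}
Apply Theorem~\ref{thm:round} to $\PP_i=\conv D_i(p)$. The convex combination is a lottery that implements $(y,p)$.

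For (a), take $\varepsilon=1$, $N_j=\min\{s_j,\Delta_j\}$ and $\gamma_j^\pm=\pm\ln(1+v)$, where $v=\sqrt{\Lambda_j/N_j}$. Then
\[
\varphi(\gamma_j^-)\le\varphi(\gamma_j^+)=v-\ln(1+v)\le\Lambda_j/(2N_j),
\qquad\min\{T_j(y),C_1\Delta_j\}\le C_1N_j .
\]
The numerator in~\eqref{eq:round} is therefore $O(\Lambda_j)$. By~\eqref{eq:rho}, the whole bound is $O(\rho(s_j,\Delta_j))$.

For (b), use the common bound $\Delta$ for all items and take $N_j=1$, so that $\Lambda_j=\ell:=\ln2\Delta$. Take $\gamma_j^+=\ln(\ell/\ln\ell)$ and $\gamma_j^-=-1$. Every load then exceeds $s$ by at most
\[
\frac{s\ell/\ln\ell+(1+\varepsilon)\ell+C_\varepsilon}{\ln\ell-\ln\ln\ell}+C_\varepsilon\sqrt\ell
=(1+\varepsilon+o(1))\frac{\ln\Delta}{\ln\ln\Delta}.
\]
As $\varepsilon$ is arbitrary, (b) follows.\qed

\subsubsection{[Part 2, lower bounds]}\label{sec:lower}
We use slices of a grid, a familiar source of integrality gaps (see, e.g.,~\cite{Feige}). The items are a set $J\subseteq[q]^n$ with $|J|\le\Delta$, so the exchange size is at most $\Delta$. The \emph{slices} of $i\in[n]$ are the sets $H_{i,h}=\{j\in J:j_i=h\}$ for $h\in[q]$. For $b\in[q]^n$, let $\mathrm{ag}(j,b)$ be the number of coordinates in which $j$ and $b$ agree.

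Let $n=aq$ with $1\le a\le s$. Bidder $i\in[n]$ has value $1$ for any bundle that contains one of her slices, and value $0$ otherwise. Another $s-a$ bidders have value $1$ for $J$ and $0$ for smaller bundles. Utilities are quasilinear.

Choosing slices uniformly gives every bidder value $1$, with all expected loads equal to $s$. By Lemma~\ref{lem:reduce}(a), for any supplies $s'_j\ge s$, every outcome of every equilibrium lottery also gives every bidder value $1$. Suppose that
\begin{equation}\label{eq:agree}
\text{for every }b\in[q]^n\text{ there is }j\in J\text{ with }\mathrm{ag}(j,b)\ge a+t .
\end{equation}
Then every such outcome has a load of at least $s+t$: let $b$ list slices that the bidders receive. It remains to arrange~\eqref{eq:agree} with large $t$.

\emph{Fixed $s$.} Take $a=s$ and $J=[q]^{qs}$, where $q$ is the largest integer with $q^{qs}\le\Delta$. The choice $j=b$ gives $t=(q-1)s=(1-o(1))\ln\Delta/\ln\ln\Delta$.

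\emph{General $s$ with $\Lambda>9\sigma$.} Here $\sigma=s$. Put $u=\Lambda/s>9$ and $q=\lfloor u/(2\ln u)\rfloor\ge2$. Then $q^{qs}\le e^{\Lambda/2}\le\Delta$. The same construction gives
\[
t=(q-1)s\ge\frac{\Lambda}{6\ln u}\ge\frac{\rho(s,\Delta)}{12}.
\]

\emph{General $s$ with $\Lambda\le9\sigma$.} Here $\rho(s,\Delta)\le3\sqrt{\sigma\Lambda}$. Also $2\Delta\le\sigma e^{9\sigma}$, so $\sigma$ is large when $\Delta_0$ is large. Put
\[
q=2,\qquad c_0=10^{-5},\qquad a=\lfloor c_0\sigma\rfloor,\qquad t=\lceil9c_0\sqrt{a\Lambda}\rceil .
\]
For large $\sigma$ we have $a\ge c_0\sigma/2$ and $t\le18c_0\sqrt{a\Lambda}$. It follows that $t\le a/4$, that $8t^2/a\le\Lambda$, and that $t=\Omega(\rho(s,\Delta))$. For integers $0\le u\le a/2$,
\[
4^{-a}\binom{2a}{a+u}=4^{-a}\binom{2a}a\prod_{i=1}^u\frac{a-i+1}{a+i}\ge\frac{e^{-2u^2/a}}{2\sqrt a}.
\]
Sum over $t\le u\le2t$. For fixed $b$, a uniformly random $j$ has $\mathrm{ag}(j,b)\ge a+t$ with probability at least
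\[
\frac{te^{-\Lambda}}{2\sqrt a}\ge\frac{9c_0\sigma\sqrt\Lambda}{4\Delta}\ge\frac{1.8a}\Delta .
\]
Let $J$ be the set of values of $\Delta$ independent random points. Then~\eqref{eq:agree} fails with probability at most $4^ae^{-1.8a}<1$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\subsubsection{[Part 1, upper bounds]}
For (a), let $C'$ be the constant of Theorem~\ref{thm:lottery}(a). Raising a supply by $t$ raises $\sigma$ by at most $t$ and does not raise $\Lambda$. So~\eqref{eq:rho} gives
\[
C'\rho(s+t,\Delta)\le C'\rho^*(s,\Delta)+C'\sqrt{t\Lambda}
\le C'\rho^*(s,\Delta)+\tfrac12C'^2\Lambda+\tfrac12t .
\]
We can therefore choose integers $t_j=O(\rho^*(s_j,\Delta_j))$ with $C'\rho(s_j+t_j,\Delta_j)\le t_j$. By Lemma~\ref{lem:exist} there is a fractional WE for the supplies $s_j+t_j$. Take any outcome $z$ of its lottery from Theorem~\ref{thm:lottery}(a). Then $T_j(z)\le s_j+2t_j$ for all $j$, and $T_j(z)\ge s_j$ if $p_j>0$. Now apply Lemma~\ref{lem:reduce}(b).

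For (b), fix $\varepsilon\in(0,1]$ and $g>0$ with $(1+2\varepsilon)(1-e^{-g})>1+\varepsilon$. Put $\ell=\ln2\Delta$, and take a fractional WE with $S=\lceil(1+2\varepsilon)\ell\rceil$ copies of each item. Apply Theorem~\ref{thm:round} with the common bound $\Delta$ and with $N_j=1$, $\gamma_j^+=1$, $\gamma_j^-=-g$. In any outcome, every load is at most
\[
S+(e-2)S+(1+\varepsilon)\ell+O_\varepsilon(\sqrt\ell)\le e(1+2\varepsilon)\ell+O_\varepsilon(\sqrt\ell).
\]
An item with a positive price has load at least
\[
\frac{S(1-e^{-g})-(1+\varepsilon)\ell-C_\varepsilon}{g}-C_\varepsilon\sqrt\ell ,
\]
which exceeds $s$ for large $\Delta$. Apply Lemma~\ref{lem:reduce}(b), and let $\varepsilon$ tend to zero.\qed

\subsubsection{[Part 2, lower bounds]}
The argument of Section~\ref{sec:lower} covers all supplies $s_j'\ge s$, and a WE is an equilibrium lottery. So $\Omega(\rho(s,\Delta))$ extra copies can be necessary. We now show that $(1-o(1))\ln\Delta$ extra copies can be necessary, uniformly in $s$. Since $\rho^*\le\rho+\ln2\Delta$, the better of the two constructions proves (c).

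Fix $q\ge3$ and put $n=\lfloor(q-2)\ln\Delta\rfloor$. A random point of $[q]^n$ agrees nowhere with a given $b$ with probability
\[
(1-1/q)^n\ge e^{-n/(q-1)}\ge\Delta^{-1+1/(q-1)} .
\]
For large $\Delta$ we have $q^n\exp(-\Delta^{1/(q-1)})<1$. Hence there is $J\subseteq[q]^n$ with $|J|\le\Delta$ such that every $b$ has some $j\in J$ with $\mathrm{ag}(j,b)=0$.

The items are the points of $J$. There are $n$ \emph{main} bidders, with valuations $v_i(S)=\max_{h\in[q]}|S\cap H_{i,h}|$. There are $s-1$ other bidders, with valuation $2|S|$. Utilities are quasilinear. Consider a WE for supplies $s'_j\ge s$. Let $S_i$ be the bundle of main bidder $i$, and let $h=b_i$ attain the maximum in $v_i(S_i)$.

An item $j$ with $p_j>0$ is sold at least $s$ times, so some main bidder $i$ buys it. She would drop it unless $j\in H_{i,b_i}$ and $p_j\le1$. Thus $d_j:=1-p_j\ge0$ for all $j$, and the other $s-1$ bidders buy everything. Moreover, an item $j^*$ with $\mathrm{ag}(j^*,b)=0$ is free, so $d_{j^*}=1$.

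The utility of main bidder $i$ is $d(S_i\cap H_{i,b_i})$, and she could obtain $d(H_{i,h})$ for any $h$. So she buys every $j\in H_{i,b_i}$ with $d_j>0$, and $d(H_{i,b_i})\ge d(J)/q$. Summing over $i$ gives
\[
\sum_{j\in J}d_j\Bigl(\mathrm{ag}(j,b)-\frac nq\Bigr)\ge0 .
\]
The term of $j^*$ is negative. Hence some $j$ has $d_j>0$ and $\mathrm{ag}(j,b)>n/q$. Every main bidder who agrees with $j$ buys it, so
\[
s'_j>s-1+n/q\ge s+(1-2/q)\ln\Delta-2 .
\]
Since $q$ is arbitrary, the claim follows.\qed

\section{Conclusion}
In a unit-supply auction, the distance from a fractional equilibrium to a true one is at most logarithmic in the number of items that a bidder exchanges at once. Income effects and the size of the market do not change the worst-case order of growth, since our lower bounds use quasilinear bidders and at most $\Delta$ items. Several questions remain.
\begin{itemize}
\item \emph{What is the right constant for exact equilibria?} Theorem~\ref{thm:exact} places it between $1$ and $e$.
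\item \emph{Can the lottery be sampled efficiently?} Our proof chooses each move by compactness, while the method of~\cite{GFL} for segments runs in polynomial time.
\item \emph{What happens with hard budgets?} They make utilities discontinuous, so Lemma~\ref{lem:exist} no longer applies.
\end{itemize}

\end{document}
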